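# How Many Bits Describe a Queries Matrix? Tight Bounds for Linear Queries under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Bassily showed that any number of linear queries over a domain of size $J$ can be estimated under $\epsilon$-local differential privacy with $L_2$ error about $(\log J/(n\epsilon^2))^{1/4}$. His protocol publishes the whole queries matrix to the $n$ users, and he asked whether a succinct description could be used instead.

For every number of queries and every description length, we determine the optimal error up to a constant factor, provided that $\epsilon\le1$ and $n\epsilon^2\le J^{1-\Omega(1)}$. In high dimension, Bassily's rate takes $\Theta(J\sqrt{n\epsilon^2\log J})$ bits. With one bit per domain element, the optimal error is $\Theta((\log^3J/(n\epsilon^2))^{1/8})$. Even a single real-valued query has error of order at least $n^{-1/4}$ when its description has $O(J)$ bits.

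When $n\epsilon^2\le\sqrt J$, the lower bound extends to fully interactive protocols at the cost of a factor $O(\sqrt{\log J})$ in the error. It applies even if the server listens to the users before deciding what to describe.

## 1 Introduction

In linear queries estimation, a server holds a matrix $A\in\mathbb R^{d\times J}$ whose columns $a_1,\dots,a_J$ have $L_2$ norm at most 1. Each of $n$ users holds an independent sample $v_i$ from an unknown distribution $p$ on $[J]$. The server wants to estimate $Ap$, and the users' messages must satisfy $\epsilon$-local differential privacy (LDP).

Bassily [Bas19] showed that the error need not grow with $d$ and depends only sub-logarithmically on $J$. In his protocol, user $i$ reports a noisy version of $a_{v_i}$. She cannot request this column, since the request would reveal $v_i$. So the entire matrix is published, and the protocol's communication is at least linear in $J$. Finding a succinct description of the matrix is left open in [Bas19, Section 1.1].

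We allow the server to send $B$ bits in total and ask for the least possible error. The server keeps $A$ and may use it when decoding. This is a real advantage, since the users need not be able to reconstruct even an approximation of their columns.

### 1.1 Results and comparison to previous works

Throughout, $0<\epsilon\le1$, $J\ge2$, $B\ge1$, and logarithms are natural. Write

$$m=n\epsilon^2\ge1,\qquad b=\frac BJ,\qquad \rho=\min\Big\{1,\sqrt{\tfrac{\log J}{m}}\Big\}.$$

Thus $b$ is the number of bits per column, and $\rho$ is the square of the dimension-free rate. Define

$$\Phi=\min\Big\{1,\ \ \frac dm+\frac{\rho}{4^{b/d}-1},\ \ \rho+\sqrt{\frac{\rho\log J}{b}}\Big\}.$$

**Theorem 1.1.** *Fix $\gamma\in(0,1)$ and suppose $m\le J^{1-\gamma}$. For all $d$ and $B$, the least worst-case mean squared error of a non-interactive $\epsilon$-LDP protocol with a $B$-bit description lies between $c_\gamma\Phi$ and $C\Phi$.*

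| Queries | Bits per column | Optimal root mean squared error |
|---|---|---|
| $d\ge\sqrt{m\log J}$ | $b\ge\sqrt{m\log J}$ | $(\log J/m)^{1/4}$ |
| $d\ge\sqrt{m\log J}$ | $b\le\sqrt{m\log J}$ | $(\log^3J/(mb^2))^{1/8}$ |
| $d=1$ | $b\ge1$ | $2^{-b}(\log J/m)^{1/4}+m^{-1/2}$ |
| $d=1$ | $b\le1$ | $b^{-1/2}(\log J/m)^{1/4}$ |

*Table 1: Special cases of Theorem 1.1 for $m\ge\log J$. Entries are up to constant factors and are capped at 1.*

In particular, error below a small constant requires $B=\Omega(J\rho)$, even for one query. General matrices therefore have no succinct description.

**Interactive protocols.** A server could first learn about $p$ and then describe only the columns that seem relevant. This changes the error by at most a logarithmic factor.

**Theorem 1.2.** *Suppose $m\le\sqrt J$. Every fully interactive $\epsilon$-LDP protocol in which the server sends at most $B$ bits has worst-case mean squared error at least $c\,\Phi/\log J$.*

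**Smaller domains.** Squared error $O(J/m)$ is possible without any description, so Theorem 1.1 needs some restriction on $m$. Section 4.4 shows that $\min\{\Phi,J/m\}$ is the non-interactive rate, up to a factor $O(\log J)$, whenever $J\ge\sqrt m\log m$.

**Previous works.** With an unlimited description, squared error $O(\min\{d/m,\rho\})$ follows from [DJW13, Bas19, BBNS19]. Bassily conjectured that the logarithm in $\rho$ is necessary. For $d=J$ and non-interactive protocols, this follows from the sparse distribution lower bound of [AKLS21]. Our Proposition 4.6 is a routine variant of that bound. The new part of Theorem 1.1 is the dependence on $B$.

The matrix-specific bounds of [BBNS19, ENU20] assume that the users know $A$. Work on communication in LDP estimation, such as [AS19, CKO20], concerns the messages sent by the users. Lower bounds for private retrieval [CGKS98, PPY19] and for compressing point sets [AK17] require individual entries or inner products to be recoverable, which is not required here. Hadar, Liu, Polyanskiy and Shayevitz [HLPS19] bound the communication needed to estimate a weak correlation between two parties' data. Our hard instance is related in spirit, but one side is limited by privacy instead of message length.

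**Techniques.** The protocol combines known parts: dimension reduction as in [Nik23], Bassily's projected histogram, and the difference estimator of survey sampling [CSW76]. The expression $1/(4^{b/d}-1)$ also governs unbiased vector compression [SSR22].

The main contribution is the lower bound. It uses the product form of transcripts [BGM+16, JMNR19] and the van Trees inequality, which was applied to LDP in [BCO20]. The new ingredient is a bound on the server's information through the posterior covariance of the support of $p$.

## 2 Preliminaries and Definitions

We write $\lesssim$ and $\gtrsim$ for inequalities up to a constant factor. Constants may depend on $\gamma$ in the lower bound of Theorem 1.1 and are otherwise absolute.

### 2.1 LDP protocols with a bounded description

Public coins, independent of $A$ and of the data, are free.

In a *non-interactive* protocol, the server publishes $M\in\{0,1\}^B$. Each user then sends one message through an $\epsilon$-LDP randomizer that may depend on $M$ and the public coins.

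In a *fully interactive* protocol, all parties write on a common board. The board and the public coins determine who writes next and when the protocol ends. Users may write many times, and the server writes at most $B$ bits. For every $A$ and every value of the public coins, changing one user's input must change the probability of each transcript by a factor of at most $e^\epsilon$.

In both models, the server computes its output $\hat y$ from $A$, the coins and the transcript $\Pi$. For lower bounds we make the server's coins public and fix all public coins. Grouping the steps by speaker gives

$$\Pr[\Pi=t\mid A,v_1,\dots,v_n]=\zeta_t(A)\prod_{i=1}^n\phi_{i,t}(v_i),\qquad \phi_{i,t}(v)\le e^\epsilon\phi_{i,t}(v').\tag{1}$$

We write the proofs for finitely many transcripts. For general messages, replace probabilities by densities.

Privacy here is information-theoretic. Under computational assumptions, a user could fetch her column by private information retrieval [KO97].

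### 2.2 Accuracy definition

The error of a protocol is

$$\mathrm{mse}=\sup_{A,p}\ \mathbb E\|\hat y-Ap\|^2,$$

where $\|\cdot\|$ is the $L_2$ norm and $A$ has columns in the unit ball. For columns of norm at most $r$, multiply all bounds by $r^2$. Bassily states his results for $\mathbb E\|\hat y-Ap\|$. Our upper bounds and our main lower bound, Proposition 4.4, hold for that criterion too.

### 2.3 Known protocols and geometry facts

**Fact 2.1** [DJW13]. *The mean of a distribution on the ball of radius $R$ in $\mathbb R^k$ can be estimated by a non-interactive $\epsilon$-LDP protocol with mean squared error $O(R^2k/m)$.*

**Fact 2.2** [Bas19, Theorem 4.2 and its proof]. *Hadamard Response [ASZ19], followed by projection onto the probability simplex, is a non-interactive $\epsilon$-LDP protocol whose output satisfies $\mathbb E\|\hat p-p\|^2\lesssim\rho$.*

The next fact follows by applying the matrix deviation inequality of [LMPV17] to a Gaussian projection of $A$ and rescaling by a constant. See also [Nik23, Theorem 9].

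**Fact 2.3.** *For $k\ge\log J$ there is $A'\in\mathbb R^{k\times J}$, with columns in the unit ball, such that $\|Az\|\lesssim\|A'z\|+\sqrt{\log J/k}$ whenever $\|z\|_1\le2$.*

**Lemma 2.4.** *Let $b'\ge4k$ be an integer and put $\delta=16\cdot2^{-b'/k}\le1$. Every $a$ in the unit ball of $\mathbb R^k$ has a random $b'$-bit rounding $\tilde a$ with $\mathbb E\tilde a=a$ and $\|\tilde a-a\|\le\delta$.*

*Proof.* Round each coordinate without bias to an adjacent multiple of $\delta/\sqrt k$. The result has norm at most 2. The grid cubes centered at such points lie in a ball of radius $5/2$, whose volume is at most $(11/\sqrt k)^k$. Hence there are at most $(11/\delta)^k\le2^{b'}$ possible results. ∎

### 2.4 Information inequalities

**Fact 2.5** (Donsker–Varadhan). *If $\mathbb Ee^{F(U,w)}\le1$ for every fixed $w$, then $\mathbb EF(U,W)\le I(U;W)$.*

Call a centered vector $g(U)$ *$C$-subGaussian* if $\mathbb Ee^{\langle z,g\rangle}\le e^{C\|z\|^2}$ for all $z$. Taking $F=\langle z,g\rangle-C\|z\|^2$ with $z=\mathbb E[g\mid W]/(2C)$ gives

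$$\mathbb E\big\|\mathbb E[g\mid W]\big\|^2\le4C\,I(U;W).\tag{2}$$

**Fact 2.6** (van Trees; see [GL95]). *Let $\theta$ have density $\prod_i\tau^{-1}\cos^2(\pi\theta_i/2\tau)$ on $[-\tau,\tau]^k$. Suppose an observation $Y$ has probabilities $P_\theta(y)$ that are Lipschitz in $\theta$, and let $\mathcal I(\theta)=\mathbb E_{P_\theta}\|\nabla_\theta\log P_\theta(Y)\|^2$. Then every estimator satisfies*

$$\mathbb E\|\hat\theta(Y)-\theta\|^2\ge\frac{k^2}{\mathbb E\,\mathcal I(\theta)+\pi^2k/\tau^2}.$$

## 3 An LDP Protocol with a $B$-Bit Description

The server publishes an unbiased approximation of the matrix by rounding a random sample of its columns. On its own, this fails when $p$ has heavy elements. The server repairs it with a private histogram, which the users can produce without knowing anything about $A$.

**Algorithm 1** (working dimension $k\le d$)

1. If $k=d$, put $A'=A$. Otherwise take $A'$ from Fact 2.3.
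2. Put $b'=\max\{4k,\lfloor b\rfloor\}$. The public coins select a uniformly random set $T\subseteq[J]$ of size $\min\{J,\lfloor B/b'\rfloor\}$. Put $\beta=|T|/J$.
3. The server publishes independent $b'$-bit roundings $\tilde a_x$ of the columns of $A'$ indexed by $T$. Let $\tilde A$ have column $\tilde a_x/\beta$ for $x\in T$ and zero columns elsewhere.
4. Half of the users produce $\hat p$ by Fact 2.2. The others produce an estimate $\bar y$ of $\tilde Ap$ by Fact 2.1, with $R=2/\beta$.
5. The server forms $y=\bar y+(A'-\tilde A)\hat p$. It finds a distribution $\tilde p$ minimizing $\|A'\tilde p-y\|$ and returns $A\tilde p$.

The description has at most $B$ bits. Each user runs one $\epsilon$-LDP randomizer, so the protocol is $\epsilon$-LDP.

**Theorem 3.1** (Accuracy). *Suppose $m\le J^2$. If $\Phi\le2^{-11}$, Algorithm 1 with $k=\min\{d,\lceil\log J/\Phi\rceil\}$ has $\mathrm{mse}\lesssim\Phi$. Otherwise, returning zero has $\mathrm{mse}\lesssim\Phi$.*

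*Proof.* The second claim is immediate, so assume $\Phi\le2^{-11}$. Then $k\le2\log J/\Phi$. We first check that

$$\frac km+\frac{\rho}{4^{b/k}-1}\le4\Phi.\tag{3}$$

If $\Phi$ equals its second term, this holds because the left side increases with $k$. If $\Phi$ equals its third term, then $\rho\le\Phi<1$. In that case $k/m\le2\rho^2/\Phi\le2\Phi$, and

$$\frac{\rho}{4^{b/k}-1}\le\frac{\rho k}{b}\le\frac{2\rho\log J}{b\Phi}\le2\Phi.$$

Next, observe that

$$y-A'p=(\bar y-\tilde Ap)+(\tilde A-A')(p-\hat p).$$

For fixed $z$, the vector $\tilde Az$ is an unbiased estimate of $A'z$. Rounding contributes variance at most $\delta^2\|z\|^2/\beta$. Sampling without replacement contributes at most $\|z\|^2/\beta$, and nothing if $\beta=1$. Since $\hat p$ is independent of $\tilde A$,

$$\mathbb E\|y-A'p\|^2\lesssim\frac{k}{\beta^2m}+\frac{\rho\,(\delta^2+\mathbf 1\{\beta<1\})}{\beta}.\tag{4}$$

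If $b\ge4k$, then $\beta=1$ and $\delta^2\lesssim4^{-b/k}$. So (4) is $O(\Phi)$ by (3).

If $b<4k$, then $4^{b/k}-1\le64b/k$, and (3) gives $\rho k/b\le256\Phi$. This implies $\rho<1$ and $B/k\ge J\rho/(256\Phi)\ge4$. Hence $T$ is nonempty and $\beta\ge b/(8k)$. Up to a constant, (4) is then at most

$$\frac{k}{\log J}\Big(\frac{\rho k}{b}\Big)^2+\frac{\rho k}{b}\lesssim\Phi.$$

Finally, $A'\tilde p$ is the projection of $y$ onto a convex set containing $A'p$. Thus $\|A'(\tilde p-p)\|\le\|y-A'p\|$. If $k<d$, Fact 2.3 adds $O(\log J/k)=O(\Phi)$ to the squared error. ∎

## 4 Lower Bounds

The hard distributions are nearly uniform on a random set of about $s$ elements, with $s$ close to $1/\rho$. Privacy prevents the server from locating these elements, so only about $sb$ bits of the description should concern their columns.

We give these columns a small common bias $\theta$, which the server must estimate. Counting bits is not enough, because one bit computed from all $s$ columns can carry Fisher information of order $s$. Lemma 4.3 shows that the protocol cannot aggregate in this way. It leads to a bound of $O(sb+k)$ on the total Fisher information about a $k$-dimensional bias.

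### 4.1 What the transcript reveals about a random support

The first lemma is Azuma's argument for multiplicative systems [Azu67], applied to (1).

**Lemma 4.1.** *Let $(A,p,p')$ be a random triple with $\mathrm{TV}(p,p')\le w$. Let $P$ and $P'$ be the laws of $\Pi$ when the server holds $A$ and the users sample from $p$ and $p'$, respectively. Then for $q\ge1$,*

$$\mathbb E_P(P'/P)^q\le\exp(2q^2mw^2).$$

*Proof.* The left side is jointly convex in $(P,P')$, so we may fix the triple. By (1), $P'/P=\prod_i(1+\delta_i)$, where

$$\delta_i=\frac{\langle p'-p,\phi_{i,\Pi}\rangle}{\langle p,\phi_{i,\Pi}\rangle},\qquad|\delta_i|\le(e^\epsilon-1)w\le\eta:=2\epsilon w.$$

For $D\subseteq[n]$, the product $\prod_{i\in D}(1+\delta_i)$ is the likelihood ratio when only the users in $D$ switch to $p'$. It therefore has mean 1. By inclusion–exclusion, $\mathbb E_P\prod_{i\in D}\delta_i=0$ for every nonempty $D$. Convexity gives

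$$(1+\delta_i)^q\le e^{q\delta_i}\le\cosh(q\eta)+\delta_i\sinh(q\eta)/\eta.$$

Multiplying over $i$ and taking expectations leaves $\cosh(q\eta)^n\le e^{nq^2\eta^2/2}$. ∎

Put $N=J-1$ and fix an integer $s\ge1$. For $S\subseteq[N]$, let $p_S$ give mass $1/\max\{s,|S|\}$ to each element of $S$ and the remaining mass to $J$. Inserting or exchanging one element changes $p_S$ by at most $1/s$ in total variation.

For the rest of this subsection, $A$ is any random queries matrix and $X\subseteq[N]$ is fixed. The users sample from $p_S$, where $S\subseteq X$ is independent of $A$ and is drawn in one of two ways:

- each element of $X$ is included independently with probability $\lambda$; or
- $S$ is a uniformly random subset of size $s$, and we put $\lambda=s/|X|$.

Let $W=M$ for a non-interactive protocol and $W=\Pi$ for an interactive one. In both cases,

$$A\perp S\mid\Pi,\qquad A\perp(S,\Pi)\mid W,\qquad I(A;W)\le B\log2.\tag{5}$$

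The first statement follows from (1). It is also the second statement when $W=\Pi$. When $W=M$, the second holds because the users see $A$ only through $M$. For the third, the users' inputs and coins are independent of $A$, and once they are fixed there are at most $2^B$ transcripts.

Let $\sigma\in\{0,1\}^X$ be the indicator vector of $S$. Define

$$\mu=\mathbb E[\sigma\mid\Pi],\qquad\bar\mu=\mathbb E[\sigma\mid W],\qquad\Sigma=\mathbb E\big[\mathrm{Cov}(\sigma\mid\Pi)\mid W\big],\qquad K=\Sigma-\mathrm{diag}(\bar\mu).$$

By (5), every matrix $G$ that is determined by $A$ and has columns indexed by $X$ satisfies

$$\mathbb E\big\|G\sigma-\mathbb E[G\sigma\mid A,\Pi]\big\|^2=\mathbb E\,\mathrm{tr}(G\Sigma G^\top).\tag{6}$$

**Lemma 4.2.** *Put $\Lambda=e^{32m/s^2}$.*

1. *For $q\ge1$, $\ \mathbb E(\mu_x/\lambda)^q\le e^{2q^2m/s^2}$.*
2. *$\mathbb E\|K\|_F^2\le2\Lambda\lambda^4|X|^2$.*
3. *For a non-interactive protocol, $\bar\mu_x=\lambda$ and $\mathbb E\|K\|_F^2\le\Lambda\lambda^3|X|$.*

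*Proof.* By Bayes' rule, $\mu_x/\lambda$ is the likelihood ratio of $\Pi$ given $x\in S$ against its unconditional law. We can couple $S$ with its conditioned version by at most one insertion or exchange. Lemma 4.1 with $w=1/s$ gives part 1.

For $x\ne x'$, put $\mu_{xx'}=\Pr[x,x'\in S\mid\Pi]$. We have $\Pr[x,x'\in S]\le\lambda^2$, so the same argument with $w=2/s$ gives $\mathbb E\mu_{xx'}^2\le\Lambda\lambda^4$. Part 1 with $q=4$ gives $\mathbb E\mu_x^2\mu_{x'}^2\le\Lambda\lambda^4$, also when $x=x'$. Part 2 now follows from Jensen's inequality and

$$K_{xx}=-\mathbb E[\mu_x^2\mid W],\qquad K_{xx'}=\mathbb E[\mu_{xx'}-\mu_x\mu_{x'}\mid W].$$

In the non-interactive case, $S$ is independent of $W$. Hence $\bar\mu_x=\lambda$ and $0\preceq\Sigma\preceq\mathrm{Cov}(\sigma)\preceq\lambda I$. The eigenvalues of $-K$ thus lie in $[0,\lambda]$, and

$$\mathbb E\|K\|_F^2\le\lambda\,\mathbb E\,\mathrm{tr}(-K)=\lambda\sum_x\mathbb E\mu_x^2\le\Lambda\lambda^3|X|.\qquad∎$$

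The next lemma bounds how well the server can predict a sum over the support. We write $A_X$ for the columns of $A$ indexed by $X$.

**Lemma 4.3.** *Suppose the columns $a_x$, $x\in X$, are independent. Let $g_x=g(a_x)$ be centered, $O(1)$-subGaussian vectors with $\|g_x\|^2\le8k$. Then*

$$\mathbb E\Big\|\mathbb E\Big[\sum_{x\in S}g_x\,\Big|\,A,\Pi\Big]\Big\|^2\lesssim\lambda I(A_X;W)+k\Big(\sum_{x\in X}\mathbb E\big[\bar\mu_x\mathbf 1\{\bar\mu_x>e\lambda\}\big]+\Lambda\lambda^2|X|+\frac{\mathbb E\|K\|_F^2}{\lambda}\Big).$$

*Proof.* Let $G$ have columns $g_x$, and let $F$ denote the left side. The $g_x$ are centered, mutually independent, and independent of $\sigma$. With (5), this gives

$$\mathbb E\|G\sigma\|^2=\sum_x\mathbb E\,\sigma_x\|g_x\|^2=\sum_x\mathbb E\,\bar\mu_x\|g_x\|^2.$$

Subtracting (6) yields

$$F=-\mathbb E\,\mathrm{tr}(GKG^\top).$$

Write $G=U+V$, where the columns are

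$$u_x=\mathbb E\big[g_x\mid W,(a_{x'})_{x'\in X,\,x'<x}\big],\qquad\xi_x=g_x-u_x.$$

By (2), independence of the columns and the chain rule,

$$\mathbb E\|U\|_F^2\lesssim I(A_X;W).\tag{7}$$

Given $W$, the $\xi_x$ are martingale differences with $\mathbb E[\|\xi_x\|^2\mid W]\le8k$, and $K$ is fixed. We bound the three terms in the expansion of $F$.

First, $\Sigma\succeq0$ implies $-K\preceq\mathrm{diag}(\bar\mu)$. Hence

$$-\mathrm{tr}(UKU^\top)\le\sum_x\bar\mu_x\|u_x\|^2\le e\lambda\|U\|_F^2+8k\sum_x\bar\mu_x\mathbf 1\{\bar\mu_x>e\lambda\}.$$

Second, orthogonality of martingale differences gives

$$-\mathbb E\,\mathrm{tr}(VKV^\top)=-\sum_x\mathbb E\,K_{xx}\|\xi_x\|^2\le8k\sum_x\mathbb E\mu_x^2\le8k\Lambda\lambda^2|X|.$$

Third, the same orthogonality gives $\mathbb E\|VK\|_F^2\le8k\,\mathbb E\|K\|_F^2$. Therefore

$$-2\,\mathbb E\,\mathrm{tr}(UKV^\top)\le\lambda\,\mathbb E\|U\|_F^2+\frac{8k}{\lambda}\mathbb E\|K\|_F^2.$$

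Adding the three bounds and applying (7) proves the lemma. ∎

### 4.2 Three hard instances

We may assume that $m$, and hence $J$, exceeds a sufficiently large constant. Indeed, take two columns $\pm e_1$ and apply Lemma 4.1, with $q=2$, to the corresponding point masses. By Cauchy–Schwarz, $P'(E)^2\le e^{8m}P(E)$ for every event $E$. Taking $E=\{\hat y_1<0\}$ gives $\mathrm{mse}\ge e^{-8m}/4$, which settles bounded $m$.

We treat the two theorems together, using the following parameters.

| Setting | $\ell$ | $s$ | Consequences |
|---|---|---|---|
| (N) non-interactive, $m\le J^{1-\gamma}$ | $\frac\gamma4\log J$ | $\lceil\sqrt{32m/\ell}\,\rceil$ | $\ell\ge1$, $\ \Lambda e^\ell s^2\lesssim J^{1-\gamma/2}$ |
| (I) interactive, $m\le\sqrt J$ | $1$ | $\lceil\sqrt{8m\log m}\,\rceil$ | $\Lambda\lesssim1$, $\ s\le m$, $\ s^3\lesssim J$ |

In both settings,

$$\mathbb E\big[\bar\mu_x\mathbf 1\{\bar\mu_x>e\lambda\}\big]\le\frac{e\lambda}{m},\qquad\Pr[\bar\mu_x<\lambda/2]\lesssim\frac1{\log m}.\tag{8}$$

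In (N), both left sides vanish. In (I), Lemma 4.2(1) bounds the first by $\lambda e^{1-q+2q^2m/s^2}$, and we take $q=s^2/(4m)$. Chebyshev's inequality bounds the second by $4(e^{8m/s^2}-1)$.

**Proposition 4.4** (Few bits per entry). *There are constants $c_1,C_1>0$ such that the following holds in both settings. If $k\le d$ is a positive integer and*

$$\frac{C_1}{s}\le\tau^2\le c_1\min\Big\{1,\frac\ell k,\frac{k}{bs}\Big\},$$

*then $\sup_{A,p}\mathbb E\|\hat y-Ap\|\ge\tau/50$.*

*Proof.* Take $c_1\le1/16$, so that $\tau\le1/4$. Draw $\theta$ from the prior of Fact 2.6.

**Step 1: a bounded bias.** Let $\nu$ be uniform on $\{\pm1\}^k$. Define

$$f^0_\theta(z)=\prod_i(1+\theta_iz_i),\qquad\Gamma=1+10^4e^{k\tau^2},\qquad f_\theta=\frac{\min\{f_\theta^0,\Gamma\}}{Z_\theta},$$

where $Z_\theta$ makes $\nu_\theta=f_\theta\nu$ a probability measure. We have $\mathrm{Var}_\nu f^0_\theta\le e^{k\tau^2}-1$. The inequality $(u-v)_+\le u^2/(4v)$, valid for $v>0$, gives

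$$1-Z_\theta=\mathbb E_\nu(f_\theta^0-\Gamma)_+\le\frac{e^{k\tau^2}-1}{4(\Gamma-1)}\le\frac{\min\{1,k\tau^2\}}{4\cdot10^4}.$$

In particular, $f_\theta\le2f^0_\theta$. The coordinates of $\theta$ are independent and centered, so for every $z$,

$$f_\theta(z)\le2\Gamma,\qquad\mathbb E_\theta f_\theta(z)\le2.\tag{9}$$

The measure $f^0_\theta\nu$ has mean $\theta$ and covariance at most $I$. Also, $\chi^2(\nu_\theta\|f^0_\theta\nu)\le1/Z_\theta-1$. Cauchy–Schwarz in each direction gives

$$\|\mathbb E_{\nu_\theta}z-\theta\|\le\tau\sqrt k/100.\tag{10}$$

For almost every $\theta$, the score $g_\theta=\nabla_\theta\log f_\theta$ is obtained by centering $g^0\mathbf 1\{f^0_\theta<\Gamma\}$ under $\nu_\theta$, where $g^0_i=z_i/(1+\theta_iz_i)$. Thus $\|g_\theta\|^2\le8k$.

Under $f^0_\theta\nu$, the coordinates of $g^0$ are independent, centered and bounded, so its linear forms have subGaussian tails. Multiplying by an indicator cannot increase these tails, and passing to $\nu_\theta$ at most doubles them. After centering, $g_\theta$ is therefore $O(1)$-subGaussian under $\nu_\theta$.

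**Step 2: the instance.** Draw $z_1,\dots,z_N$ independently from $\nu$, independently of $\theta$. Put $a_x=z_x/\sqrt k$, padded with zeros, and $a_J=0$. Given $(A,\theta)$, include each $x\in[N]$ in $S$ independently with probability

$$\eta_x=sf_\theta(z_x)/N.$$

The users sample from $p_S$. Set

$$\kappa=\frac1{4\Gamma},\qquad\lambda=\frac{s}{\kappa N}\lesssim\frac{e^\ell s}{J}.$$

For large $J$ we have $\lambda\le1$, and (9) gives $\eta_x\le\lambda/2$.

Given $\theta$, the vector $A\sigma/s$ has mean $\mathbb E_{\nu_\theta}z/\sqrt k$ and total variance at most $1/s$. Its distance from $Ap_S$ is at most $(|S|-s)_+/s$, where $|S|\sim\mathrm{Bin}(N,s/N)$. Together with (10), this gives

$$\mathbb E\big\|Ap_S-\theta/\sqrt k\big\|\le\frac2{\sqrt s}+\frac\tau{100}.\tag{11}$$

**Step 3: making the support independent of the matrix.** Fix $\theta$, write $g_x=g_\theta(z_x)$, and let $\mathcal I(\theta)$ be the Fisher information of $(A,\Pi)$. Only the law of $S$ given $A$ involves $\theta$. The score of $(A,\Pi)$ is therefore the conditional expectation, given $(A,\Pi)$, of

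$$\sum_x\sigma_xg_x-\sum_x\frac{(1-\sigma_x)\eta_x}{1-\eta_x}g_x.$$

The terms of the second sum are independent and centered. Its second moment is at most $8k\lambda s$.

To handle the first sum, generate $S$ in two stages. Put each $x$ into a set $X$ with probability $\kappa f_\theta(z_x)\le1/2$. Then keep each element of $X$ with probability $\lambda$.

Conditionally on $X$, the columns are independent, $z_x\sim\nu_\theta$ for $x\in X$, and $S$ is independent of $A$. So Lemma 4.3 applies given $X$. Revealing $X$ can only increase the second moment of the conditional expectation.

Since $|X|\sim\mathrm{Bin}(N,\kappa)$, we have $\lambda\mathbb E|X|=s$ and $\lambda^2\mathbb E|X|^2\le2s^2$. Lemma 4.2 and (8) now give

$$\mathcal I(\theta)\lesssim\lambda I(A_X;W\mid X)+k\Delta,\qquad\Delta=\begin{cases}\Lambda\lambda s&\text{in (N)},\\ s/m+\Lambda\lambda s^2&\text{in (I)}.\end{cases}\tag{12}$$

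In both settings, $\Delta\lesssim1$.

**Step 4: information about the selected columns.** We claim that

$$\mathbb E_\theta\,\mathcal I(\theta)\lesssim sb+k.\tag{13}$$

In (I), this follows from (5) and (12), since $\lambda\lesssim s/J$.

In (N), $1/\kappa$ can be a power of $J$. We show that, on average over $\theta$, only an $O(\kappa)$ fraction of the description concerns $X$. Let $O_x=z_x$ if $x\in X$ and $O_x=\bot$ otherwise. For fixed $\theta$, the chain rule and data processing give

$$I(A_X;M\mid X)\le I(O;M)\le\sum_xI(O_x;M,z_{<x}).$$

Let $h$ be the density of $z_x$ given $(M,z_{<x})$ with respect to $\nu$. It does not depend on $\theta$. Put $\psi(u)=u\log u-u+1$ and $v=\mathbb E_\nu[f_\theta h]\le1/(2\kappa)$. The KL divergence of the conditional law of $O_x$ from its marginal law is

$$\kappa\,\mathbb E_\nu[f_\theta\psi(h)]+(1-\kappa)\,\psi\Big(\frac{1-\kappa v}{1-\kappa}\Big).$$

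We use the elementary bounds

$$\frac{(u-1)^2}{2\max\{1,u\}}\le\psi(u)\le(u-1)^2.$$

By these and Jensen's inequality, the second term of the divergence is at most

$$2\kappa^2(v-1)^2\le2\kappa\psi(v)\le2\kappa\,\mathbb E_\nu[f_\theta\psi(h)].$$

By (9), the divergence averaged over $\theta$ is thus at most $6\kappa\,\mathbb E_\nu\psi(h)=6\kappa\,\mathrm{KL}(h\nu\|\nu)$. Taking expectations and summing over $x$,

$$\mathbb E_\theta I(A_X;M\mid X)\le6\kappa\sum_xI(z_x;M,z_{<x})=6\kappa I(A;M)\le6\kappa B.$$

Since $\lambda\kappa=s/N$, this proves (13).

**Step 5: conclusion.** For small enough $c_1$, (13) gives $\mathbb E\,\mathcal I(\theta)\le k/\tau^2$. Let $\hat\theta$ be the projection of the first $k$ coordinates of $\sqrt k\,\hat y$ onto $[-\tau,\tau]^k$. Fact 2.6 gives $\mathbb E\|\hat\theta-\theta\|^2\ge k\tau^2/11$.

Since $\|\hat\theta-\theta\|\le2\tau\sqrt k$, it follows that $\mathbb E\|\hat\theta-\theta\|\ge\tau\sqrt k/22$. By (11),

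$$\mathbb E\|\hat y-Ap_S\|\ge\frac\tau{22}-\frac\tau{100}-\frac2{\sqrt s}\ge\frac\tau{50}$$

for large enough $C_1$. ∎

A sign matrix can be described exactly with one bit per entry. For longer descriptions we use a matrix with continuous entries.

**Proposition 4.5** (Many bits per entry). *In both settings, if $4^{b/d}\le4m$, then $\mathrm{mse}\gtrsim4^{-b/d}/s$.*

*Proof.* Let $U$ be uniform on $[-1,1]^{d\times N}$, and let $A$ be $U/\sqrt d$ with a zero column appended. Take $X=[N]$ and an independent uniformly random subset $S$ of size $s$. Thus $\lambda=s/N$.

Let $Q$ be the orthogonal projection onto the eigenvectors of $\Sigma$ with eigenvalue at least $\lambda/4$. It is determined by $W$, and $\Sigma\succeq\lambda Q/4$. By (6),

$$\mathrm{mse}\ge\frac{\mathbb E\|UQ\|_F^2}{4sdN}.\tag{14}$$

We next show that $Q$ has nearly full rank. Consider vectors that are supported on $\{x:\bar\mu_x\ge\lambda/2\}$ and orthogonal to the eigenvectors of $K$ with eigenvalue below $-\lambda/4$. On this subspace, the Rayleigh quotient of $\Sigma$ is at least $\lambda/4$. The min–max principle, Lemma 4.2 and (8) give

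$$N-\mathbb E\,\mathrm{rank}\,Q\le\sum_x\Pr[\bar\mu_x<\lambda/2]+\frac{16\,\mathbb E\|K\|_F^2}{\lambda^2}\le\frac{C_2N}{\log m}$$

for a constant $C_2$. We may assume $C_2/\log m\le1/2$.

The uniform density on $[-1,1]$ is at most $e$ times the standard Gaussian density. Hence, for a fixed projection $Q_0$ and $t>1$,

$$\mathbb E\exp\big(-\tfrac t2\|UQ_0\|_F^2\big)\le e^{dN}\,t^{-d\,\mathrm{rank}(Q_0)/2}.$$

Fact 2.5 and (5) imply

$$\frac t2\,\mathbb E\|UQ\|_F^2\ge\frac{dN}2\Big(1-\frac{C_2}{\log m}\Big)\log t-dN-B\log2.$$

Choose $t=e^{C_3}4^{B/(dN)}$. We have $4^{B/(dN)}\le4^{b/d}(4m)^{1/N}\le2\cdot4^{b/d}\le m^2$. The right side is therefore at least $dN(C_3/4-C_2-1)$, which equals $dN$ for $C_3=4C_2+8$. By (14), $\mathrm{mse}\ge1/(2st)\gtrsim4^{-b/d}/s$. ∎

**Proposition 4.6** (Unlimited description). *In both settings, $\mathrm{mse}\gtrsim\min\{d/m,\rho\}$.*

*Proof.* Put

$$k=\min\{d,\lfloor m\rfloor,\lceil\tfrac14\log_2J\rceil\},\qquad q=\big\lfloor\min\{d/k,\sqrt{m/k}\}\big\rfloor\ge1,\qquad w=\tfrac18\sqrt{k/m}.$$

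Take $q$ disjoint blocks of $k$ coordinates. For each block, let $A$ contain all $2^k$ vectors of $\{\pm1\}^k/\sqrt k$ supported on that block. This uses $q2^k\le2J^{3/4}<J$ columns, and the others are zero.

Choose an independent uniform sign vector $z_j$ for each block and give mass $w$ to its column. Put the remaining mass on a zero column. Changing $z_j$ moves the distribution by at most $w$ in total variation. Since $\mathrm{KL}(P'\|P)\le\log\mathbb E_P(P'/P)^2$, Lemma 4.1 gives

$$I(z;\Pi)\le\sum_jI(z_j;\Pi\mid z_{-j})\le8qmw^2=qk/8.$$

By (2) with $C=1/2$, we get $\mathbb E\|\mathbb E[z\mid\Pi]\|^2\le qk/4$. The true answer is $wz/\sqrt k$, so

$$\mathrm{mse}\ge\tfrac34qw^2\gtrsim\min\{d/m,\sqrt{k/m}\}\gtrsim\min\{d/m,\rho\}.\qquad∎$$

### 4.3 Proofs of Theorems 1.1 and 1.2

Theorem 3.1 gives the upper bound. For the lower bounds, put $\omega=1$ in (N) and $\omega=1/\log J$ in (I). Then $1/s\gtrsim\omega\rho$ and $\ell\gtrsim\omega\log J$. Write $Y=\sqrt{\rho\log J/b}$. We have three estimates:

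- (a) $\mathrm{mse}\gtrsim\min\{d/m,\rho\}$.
- (b) $\mathrm{mse}\gtrsim\omega\rho\,4^{-b/d}$.
- (c) If $b\le d$, then $\mathrm{mse}\gtrsim\omega\min\{1,\rho d/b,Y\}$.

Estimate (a) is Proposition 4.6. Estimate (b) follows from Proposition 4.5 when $4^{b/d}\le4m$, and from (a) otherwise.

For (c), Proposition 4.5 gives $\mathrm{mse}\gtrsim1/s$. This covers the values $\tau^2<C_1/s$ excluded from Proposition 4.4. Hence $\mathrm{mse}\gtrsim\min\{1,\ell/k,k/(bs)\}$ for every $k\le d$. Taking $k=\min\{d,\lceil\sqrt{\ell bs}\,\rceil\}$ gives

$$\mathrm{mse}\gtrsim\min\Big\{1,\frac{d}{bs},\sqrt{\frac{\ell}{bs}}\Big\},$$

which implies (c). It remains to compare the three estimates with $\Phi$.

*Case $d/m\le\rho$.* If $b\ge d$, then $\Phi\le d/m+\frac43\rho4^{-b/d}$, so (a) and (b) suffice. If $b<d$, the second term of $\Phi$ is at most $2\rho d/b$. Hence $\Phi\le\rho+2\min\{1,\rho d/b,Y\}$, so (b) and (c) suffice.

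*Case $d/m>\rho$.* Estimate (a) gives $\mathrm{mse}\gtrsim\rho$. This suffices if $\rho=1$ or $b\ge\log J/\rho$, since then $\Phi\le2\rho$. Otherwise,

$$b<\frac{\log J}{\rho}=m\rho<d\qquad\text{and}\qquad\frac{\rho d}{b}>\frac{\log J}{b}>Y.$$

So (c) gives $\mathrm{mse}\gtrsim\omega\min\{1,Y\}$, while $\Phi\le\rho+\min\{1,Y\}$.

In every case, $\mathrm{mse}\gtrsim\omega\Phi$. ∎

### 4.4 On tightness for smaller domains

**Theorem 4.7.** *Suppose $J\ge\sqrt m\log m$, and put $\Psi=\min\{\Phi,J/m\}$. The least mean squared error of a non-interactive $\epsilon$-LDP protocol with a $B$-bit description lies between $c\,\Psi/\log J$ and $C\Psi$.*

*Proof.* Let each user apply randomized response with parameter $\epsilon/2$ to every coordinate of the indicator vector of $v_i$. The debiased average $\bar p$ has covariance at most $O(1/m)I$. Hence $A\bar p$ has mean squared error $O(\|A\|_F^2/m)=O(J/m)$. Together with Theorem 3.1, this proves the upper bound.

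For the lower bound, assume again that $m$ is large. Repeat the non-interactive argument with $s=\lceil\sqrt m\,\rceil$ and $\ell=1$, so that $\Lambda,\Gamma\lesssim1$ and $\lambda\lesssim1/\log m$.

- In (12), $\Delta\lesssim m/J$. So Proposition 4.4 holds under the additional condition $\tau^2\le c_1J/m$.
- By Lemma 4.2(3), the expected rank deficit in Proposition 4.5 is at most $16\Lambda s\lesssim N/\log m$. That proposition is unchanged.
- The proof of Proposition 4.6 with $k=1$ uses at most $2\sqrt m<J$ nonzero columns and gives $\mathrm{mse}\gtrsim\min\{d/m,1/\sqrt m\}$.

Thus (a)–(c) hold with a factor $1/\log J$ after capping their right sides at $J/m$. The case analysis of Section 4.3 completes the proof. ∎

We do not determine the exact logarithmic factors for interactive protocols or for $m=J^{1-o(1)}$ and above. Our lower bounds use random matrices, so they do not rule out short descriptions for structured families of queries.

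## References

[AK17] N. Alon and B. Klartag. Optimal compression of approximate inner products and dimension reduction. *FOCS*, 2017.

[AKLS21] J. Acharya, P. Kairouz, Y. Liu, and Z. Sun. Estimating sparse discrete distributions under local privacy and communication constraints. *ALT*, 2021. arXiv:2011.00083.

[AS19] J. Acharya and Z. Sun. Communication complexity in locally private distribution estimation and heavy hitters. *ICML*, 2019.

[ASZ19] J. Acharya, Z. Sun, and H. Zhang. Hadamard Response: Estimating distributions privately, efficiently, and with little communication. *AISTATS*, 2019.

[Azu67] K. Azuma. Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal*, 1967.

[Bas19] R. Bassily. Linear queries estimation with local differential privacy. *AISTATS*, 2019. arXiv:1810.02810.

[BBNS19] J. Błasiok, M. Bun, A. Nikolov, and T. Steinke. Towards instance-optimal private query release. *SODA*, 2019.

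[BCO20] L. P. Barnes, W.-N. Chen, and A. Özgür. Fisher information under local differential privacy. *IEEE Journal on Selected Areas in Information Theory*, 2020.

[BGM+16] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.

[CGKS98] B. Chor, O. Goldreich, E. Kushilevitz, and M. Sudan. Private information retrieval. *Journal of the ACM*, 1998.

[CKO20] W.-N. Chen, P. Kairouz, and A. Özgür. Breaking the communication-privacy-accuracy trilemma. *NeurIPS*, 2020.

[CSW76] C. M. Cassel, C. E. Särndal, and J. H. Wretman. Some results on generalized difference estimation and generalized regression estimation for finite populations. *Biometrika*, 1976.

[DJW13] J. C. Duchi, M. I. Jordan, and M. J. Wainwright. Local privacy, data processing inequalities, and statistical minimax rates. arXiv:1302.3203, 2013.

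[ENU20] A. Edmonds, A. Nikolov, and J. Ullman. The power of factorization mechanisms in local and central differential privacy. *STOC*, 2020.

[GL95] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

[HLPS19] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. Communication complexity of estimating correlations. *STOC*, 2019.

[JMNR19] M. Joseph, J. Mao, S. Neel, and A. Roth. The role of interactivity in local differential privacy. *FOCS*, 2019.

[KO97] E. Kushilevitz and R. Ostrovsky. Replication is not needed: Single database, computationally-private information retrieval. *FOCS*, 1997.

[LMPV17] C. Liaw, A. Mehrabian, Y. Plan, and R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. *Geometric Aspects of Functional Analysis*, 2017.

[Nik23] A. Nikolov. Private query release via the Johnson–Lindenstrauss transform. *SODA*, 2023. arXiv:2208.07410.

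[PPY19] S. Patel, G. Persiano, and K. Yeo. What storage access privacy is achievable with small overhead? *PODS*, 2019.

[SSR22] M. Safaryan, E. Shulgin, and P. Richtárik. Uncertainty principle for communication compression in distributed and federated learning and the search for an optimal compressor. *Information and Inference*, 2022.
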